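\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Size}{\operatorname{Size}}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\allowdisplaybreaks

\title{Epidemics as stopping rules:\\ type I error in randomized tests of the susceptibility effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Eck, Morozova and Crawford showed, in a susceptible-infective model, that under Bernoulli randomization an intervention with no effect on susceptibility has direct effect zero. We ask whether this guarantee extends to the usual test, which compares the treated share of cases with the allocation probability. Suppose that treatment only reduces infectiousness and that nobody is infected twice. We prove that the exact one-sided test for benefit keeps its level, in finite samples and on any contact network. The test for harm does not. In a single susceptible-infective cluster with many cases, its type I error at critical value $z>0$ is asymptotically at most $1-\Phi(z)+\frac14e^{-z^2/2}$. This is the Proschan--Hunsberger bound for one unblinded change of sample size, and the worst case approaches it as the allocation probability tends to one. When infected subjects recover, we construct clusters of growing size $n$ in which the type I error tends to one. In that model, every valid test based on final infection status loses a factor of order $\sqrt{\log\log n}$ in the worst-case detectable harmful effect, and this order is sharp. Benefit and harm exchange roles when treatment increases infectiousness.
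\\[1em]
\textbf{Keywords}: contagion, exact test, interference, law of the iterated logarithm, optional stopping, vaccine
\end{abstract}

\section{Introduction}

Vaccine trials are often analyzed by counting the cases and asking how many of them were vaccinated. If each subject is vaccinated with probability $p$, the vaccinated count among $K$ cases is referred to the $\text{Binomial}(K,p)$ distribution \citep{chan}. Randomization justifies this test when treatment affects nobody's outcome. The hypothesis of scientific interest is usually weaker: it says that treatment does not alter the susceptibility of its recipient. A transmission-blocking vaccine can satisfy this hypothesis while changing the course of the outbreak.

\citet{eck} studied this hypothesis through the ``direct effect'' of \citet{hudgens}, the difference in risk between treated and untreated subjects. In a susceptible-infective model with no susceptibility effect, they proved that an infectiousness effect makes the direct effect nonzero under block and cluster randomization. Under Bernoulli randomization it is exactly zero, and they recommend that design as one remedy. Related work describes the bias of risk ratios \citep{morozova} and identifies exposure-controlled effects from infection times \citep{cailoh,caikenah}. These results concern estimands, and do not give the null distribution of a test statistic.

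General methods for interference do not supply it either. Large-sample results rely on many independent groups or on restrictions on the extent or form of interference \citep{liu,savje,li}. Conditional randomization tests need sets of assignments under which some outcomes can be imputed \citep{athey}, and they do not in general reduce to the binomial test. In an outbreak, one person's treatment can determine whether everyone else is infected. Does Bernoulli randomization protect the test as it protects the estimand?

Here we answer this question by treating the number of cases as a stopping time. When treatment reduces infectiousness, a run of treated cases slows the outbreak, so sampling tends to end while treated cases are in excess. We first show that, without reinfection, the exact tests for benefit nevertheless remain valid on any contact network. We then study the test for harm in one large cluster. In the model of \citet{eck}, its asymptotic error is at most that produced by an investigator who looks at the data once and then chooses the sample size. No smaller bound holds for all allocation probabilities. Adding recovery to the model lets the error tend to one, although the direct effect remains zero. Finally, we show that every test based on final infection status must give up power to guard against these outbreaks.

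The corresponding facts about investigators are classical. \citet{proschan} computed the maximal error after one look. Unlimited looks give error one \citep{robbins}, and sequential tests pay an iterated-logarithm price \citep{farrell}. Our task is to determine which of these stopping rules an epidemic can carry out. For monotone stopping rules, \citet{starr} and \citet{shin19,shin20} found the sign of the bias of sample means and empirical distribution functions. Our validity result concerns instead the whole distribution of the $p$-value, and allows the order of sampling to depend on the treatments.

\section{Setting}

A trial enrolls $n$ uninfected subjects and assigns treatments $X\in\{0,1\}^n$ at time zero. Subject $j$ is infected at most once, at time $T_j$. Follow-up ends at a fixed time $\T$, and $I=\{j:T_j<\T\}$ is the set of cases. We write $I(x)$ for the potential set of cases under allocation $x$.

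\subsection{Randomization designs}

Fix $0<p<1$ and let $q=1-p$.

\begin{defn}[Bernoulli randomization]
The treatments $X_j$ are independent, with $\Pr(X_j=1)=p$.
\end{defn}

\begin{defn}[Block randomization]
A uniformly chosen set of $m$ subjects is treated, where $m$ is fixed.
\end{defn}

Randomization is Bernoulli unless we say otherwise.

\subsection{Tests based on the split of cases}

Let $K=|I|$ be the number of cases and $A=\sum_{j\in I}X_j$ the number of treated cases. Let $F_k$ be the distribution function of the number treated in a fixed set of $k$ subjects. The \emph{exact test for benefit} at level $u$ rejects when $F_K(A)\le u$. This is the conditional binomial test under Bernoulli randomization, and Fisher's exact test under block randomization. For large-sample statements we use
\[
Z=\frac{A-pK}{\sqrt{pqK}},
\]
with $Z=0$ when $K=0$. The \emph{test for harm} rejects when $Z>z$. Its nominal level is $\bar\Phi(z)=1-\Phi(z)$, where $\Phi$ is the standard normal distribution function. By the Berry--Esseen theorem, the exact binomial $p$-value for harm differs from $\bar\Phi(Z)$ by $O(K^{-1/2})$, so the limiting error rates below also apply to the exact test.

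\section{Approach}

Our main model gives a susceptible subject $j$ the infection hazard
\begin{equation}\label{eq:haz}
\lambda_j(t)=e^{\beta x_j+\eta_j}\Big(\alpha+\sum_{k}e^{\gamma x_k+\xi_k}\ind{T_k<t\le T_k+D_k}\Big).
\end{equation}
Here $\beta$ is the susceptibility effect, $\gamma$ is the infectiousness effect, and $\alpha>0$ is the external force of infection. The constants $\eta_j$ and $\xi_k$ describe individual susceptibility and infectiousness. We allow the limiting value $\xi_k=-\infty$ for a subject who cannot transmit. The null hypothesis is $\beta=0$.

\begin{defn}[SI and SIR clusters]
A cluster obeying \eqref{eq:haz} is \emph{SI} if every $D_k=\infty$. It is \emph{SIR} if the infectious periods $D_k$ are independent copies of a positive variable $D$, independent of $X$, with $\E D=1$ and $\E D^3<\infty$.
\end{defn}

The SI cluster is the model of \citet{eck}. When $\beta=0$, both models can be generated by the construction of \citet{sellke}. Each subject receives an independent exponential threshold $Q_j$ with rate $e^{\eta_j}$, and is infected when the time integral of the bracket in \eqref{eq:haz} reaches $Q_j$.

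Our validity result holds in a larger class, based on pairwise contact hazards \citep{kenah}.

\begin{defn}[Null network model]
The hazard is
\[
\lambda_j(t)=\alpha_j(t)+\sum_{k:\,T_k<t}e^{\gamma_kx_k}g_{kj}(t-T_k),\qquad \gamma_k\le0,
\]
where the functions $\alpha_j$ and $g_{kj}$ are nonnegative and locally integrable. They may be random, but are jointly independent of $X$.
\end{defn}

This class allows latent periods, recovery, arbitrary contact patterns, and any number of clusters. It includes \eqref{eq:haz} with $\beta=0$ and $\gamma\le0$. Lemma \ref{lem:explore} shows that in this class treatment never causes an infection, and that a subject's own treatment never changes their outcome. The direct effect under Bernoulli randomization is therefore zero.

We state the results for treatments that reduce infectiousness. Exchanging the labels of the arms replaces $(\beta,\gamma,p,Z)$ by $(-\beta,-\gamma,q,-Z)$ and gives the results for treatments that increase it.

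\section{Results}

\subsection{Type I error under the null hypothesis of no susceptibility effect}

Contagion does not inflate the error of the exact test for benefit.

\begin{prop}[Validity of the test for benefit]\label{prop:valid}
In every null network model, under Bernoulli or block randomization,
\[
\Pr\{F_K(A)\le u\}\le u\qquad\text{for all }0<u<1.
\]
\end{prop}

To describe the test for harm, define for $z>0$
\[
\Size_p(z)=\lim_{k_0\to\infty}\ \sup\ \Pr(K\ge k_0,\ Z>z),
\qquad
\Psi(z,\rho)=\bar\Phi(z)+\frac{\arcsin\rho}{2\pi}\,e^{-z^2/2}.
\]
The supremum is over all SI clusters with $\beta=0$ and $\gamma\le0$, so that $n,\alpha,\gamma,\eta,\xi$ and $\T$ all vary. For integers $r\ge1$, put
\begin{equation}\label{eq:rhor}
v_r=2p^r-p^{2r}+2\sum_{i=1}^{r-1}(p^{r+i}-p^{2r}),\qquad
\rho_r=\Big(\frac{r^2p^{2r-1}q}{v_r}\Big)^{1/2}.
\end{equation}

\begin{prop}[Worst-case error without recovery]\label{prop:si}
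For all $0<p<1$, $z>0$ and $r\ge1$,
\[
\Psi(z,\rho_r)\ \le\ \Size_p(z)\ \le\ \Psi(z,1)=\bar\Phi(z)+\tfrac14e^{-z^2/2}.
\]
Moreover, $\Size_p(z)\to\Psi(z,1)$ as $p\to1$.
\end{prop}

The upper bound fails once subjects recover. Let $G,G'$ denote independent standard normal variables, and put
\[
\ell_n=\sqrt{2\log\log n},\qquad
\rho=\Big(\frac{pq(1-e^\gamma)^2}{(q+pe^{2\gamma})\,\E D^2}\Big)^{1/2}.
\]

\begin{prop}[Error with recovery]\label{prop:sir}
Fix $p$, $\gamma<0$ and the law of $D$, and let $\beta=0$.
\begin{enumerate}
\item[(a)] There are SIR clusters of size $n\to\infty$, each made of identical subjects, in which $Z$ converges in distribution to $\rho|G|+\sqrt{1-\rho^2}\,G'$.
\item[(b)] There are SIR clusters of size $n\to\infty$, whose subjects differ only in susceptibility, in which $Z/\ell_n\to\rho$ in probability. In particular, $\Pr(Z>z)\to1$ for every $z$.
\item[(c)] For each $\epsilon>0$, $\Pr\{Z>(1+\epsilon)\ell_n\}\to0$ uniformly over null network models with $n$ subjects.
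\end{enumerate}
\end{prop}

The constant 1 in (c) cannot be lowered for all $p$, since $\rho\to1$ when $D\equiv1$, $\gamma\to-\infty$ and $p\to1$.

One might hope that a different statistic would avoid the factor $\ell_n$. The last result rules this out, even if power is required only in trials without transmission. For $1\le b\le n^{1/6}$, let $\mathcal A_n(b)$ be the set of models \eqref{eq:haz} with all $\eta_j=0$ and $\xi_j=-\infty$ such that
\[
0<\beta\le1,\qquad \E K\le n^{1/3},\qquad \beta\sqrt{\E K}\ge b.
\]
A test is now any function of $(X,I)$ with values in $[0,1]$.

\begin{prop}[A lower bound for all tests]\label{prop:all}
Fix $p$, $\gamma<0$, the law of $D$, and $0<u<1$.
\begin{enumerate}
\item[(a)] Suppose that $\varphi_n$ has level $u$ in every SIR cluster of size $n$ with these parameters and $\beta=0$. If $b_n=o(\ell_n)$, then
\[
\limsup_{n\to\infty}\ \inf_{\mathcal A_n(b_n)}\E\varphi_n\le u.
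\]
\item[(b)] There is a constant $C_p$ such that, if $b_n\ge C_p\ell_n$, the test $Z>2\ell_n$ has power tending to one uniformly on $\mathcal A_n(b_n)$. Its error tends to zero uniformly over null network models.
\item[(c)] There is a constant $z$ such that the test $Z>z$ has level $u$ in every SI cluster with $\beta=0$ and $\gamma\le0$, and has power tending to one uniformly on $\mathcal A_n(b_n)$ whenever $b_n\to\infty$.
\end{enumerate}
\end{prop}

We prove Propositions \ref{prop:valid} and \ref{prop:si} next. The proofs of Propositions \ref{prop:sir} and \ref{prop:all} follow the Discussion.

\subsection{The number of cases as a stopping time}

\begin{lem}[Exploration of the cases]\label{lem:explore}
A null network model can be generated by a random map $x\mapsto I(x)$, independent of $X$, with the following properties.
\begin{enumerate}
\item[(i)] If $x'$ agrees with $x$ on $I(x)$, then $I(x')=I(x)$.
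\item[(ii)] If $x\le x'$ coordinatewise, then $I(x')\subseteq I(x)$.
\item[(iii)] Given the map, a set $J\subseteq I(x)$, and the treatments on $J$, one can decide whether $J=I(x)$ and, if not, name an element of $I(x)\setminus J$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the functions $\alpha_j$ and $g_{kj}$. Draw independent external infection times with hazards $\alpha_j$, and independent unit exponentials $E_{kj}$. Give the edge $k\to j$ the length
\[
\inf\Big\{s:\ e^{\gamma_kx_k}\int_0^sg_{kj}(t)\,dt\ge E_{kj}\Big\}.
\]
The length of a path is the external infection time of its first subject plus the lengths of its edges. Then $T_j$ is the least length of a path ending at $j$.

Edge lengths are nondecreasing in $x$, which gives (ii). If $x'=x$ on $I(x)$, induction along the path shows that any path shorter than $\T$ under either allocation lies in $I(x)$. It therefore has the same length under both, which gives (i).

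For (iii), let $x^J$ equal $x$ on $J$ and 1 elsewhere. By (ii), $I(x^J)\subseteq I(x)$, so any element of $I(x^J)\setminus J$ is a new case. If there is none, then $x$ agrees with $x^J$ on $I(x^J)$, and (i) gives $I(x)=I(x^J)\subseteq J$.
\end{proof}

Condition on the map. Starting from $J=\emptyset$, use (iii) to reveal the cases and their treatments one at a time, and then reveal the other subjects in order of their labels. Sending $x$ to the sequence of revealed treatments is a bijection of $\{0,1\}^n$ that preserves the number of ones. Under either design, the revealed sequence therefore has the same law as $X$. The count $K$ is a stopping time for this sequence. If $A_k$ is the sum of its first $k$ terms, then $A=A_K$.

Let $h_k(a)$ be the fraction of binary sequences of length $k$ with $a$ ones on which $K\le k$. Under either design, $h_k(A_k)=\Pr(K\le k\mid A_k)$. Changing an early treatment can change who is revealed later, so $K$ need not be monotone in the revealed sequence. It is monotone on average.

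\begin{lem}[Monotonicity of stopping]\label{lem:mono}
For $1\le k<n$, the function $h_k$ is nondecreasing.
\end{lem}

\begin{proof}
Let $f(y)$ be the probability that $K\le k$ under Bernoulli randomization with probability $y$. Then $f(y)=\sum_ah_k(a)\binom kay^a(1-y)^{k-a}$, so
\begin{equation}\label{eq:bern}
f'(y)=k\sum_{a=0}^{k-1}\{h_k(a+1)-h_k(a)\}\binom{k-1}{a}y^a(1-y)^{k-1-a}.
\end{equation}
By (ii), the event $\{K\le k\}$ is increasing in $X$. Differentiating with respect to each subject's treatment probability gives the formula of \citet{russo},
\[
f'(y)=\sum_j\Pr\big\{|I(1,X_{(j)})|\le k<|I(0,X_{(j)})|\big\},
\]
where the first argument is the treatment of $j$ and $X_{(j)}$ lists the others.

The $j$th event can be decided as follows. Explore under $(1,X_{(j)})$ to obtain $J=I(1,X_{(j)})$. The event fails if $|J|>k$. By (i), it also fails if $j\notin J$. Otherwise, (ii) gives $J\subseteq I(0,X_{(j)})$, so we can resume the exploration from $J$ under $(0,X_{(j)})$. The event occurs exactly when this exploration reaches $k$ subjects and is not then finished.

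Whenever the event occurs, this procedure has read exactly $k-1$ coordinates of $X_{(j)}$. Its probability is therefore a nonnegative combination of the polynomials $y^a(1-y)^{k-1-a}$. These are linearly independent, so every coefficient in \eqref{eq:bern} is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
Condition on the map $I(\cdot)$. Let $\phi_k$ be the randomized lower-tail test with $\E\phi_k(A_k)=u$. It equals 1 below a cutoff $c_k$ and 0 above it, and $\phi_k(A_k)=1$ whenever $F_k(A_k)\le u$. In particular $\phi_0(0)=u$. It suffices to show that $\E\phi_K(A_K)\le u$.

Under either design, the conditional mean of $\phi_{k+1}(A_{k+1})-\phi_k(A_k)$ given the first $k$ revealed treatments is a function $\psi_k(A_k)$. This variable has mean zero. Since $0\le\phi_{k+1}\le1$, it is nonpositive when $A_k<c_k$ and nonnegative when $A_k>c_k$. Telescoping gives
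\begin{align*}
\E\phi_K(A_K)-u
&=\sum_{k=0}^{n-1}\E\big[\{1-h_k(A_k)\}\psi_k(A_k)\big]\\
&=\sum_{k=0}^{n-1}\E\big[\{h_k(c_k)-h_k(A_k)\}\psi_k(A_k)\big].
\end{align*}
The term $k=0$ vanishes, and every other integrand in the last sum is nonpositive by Lemma \ref{lem:mono}.
\end{proof}

\subsection{An SI epidemic looks at the data only once}

We use an observation of \citet{eck}: in an SI cluster with $\beta=0$, the order of infection is independent of treatment. Condition on this order and label the subjects accordingly. The spacings of the ordered thresholds are independent exponentials, so
\begin{equation}\label{eq:times}
T_k=\sum_{l\le k}E_lm_l,\qquad
m_l=\frac{1}{R_l\sum_{j\ge l}e^{\eta_j}},\qquad
R_l=\alpha+\sum_{j<l}e^{\gamma X_j+\xi_j},
\end{equation}
where the $E_l$ are independent unit exponentials, independent of $X$. Put $s_k^2=\sum_{l\le k}m_l^2$, and set $T_k=s_k=\infty$ for $k>n$. Extend $X$ to an infinite Bernoulli sequence, and write
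\[
S_k=\sum_{j\le k}\frac{X_j-p}{\sqrt{pq}},\qquad Z_k=\frac{S_k}{\sqrt k}.
\]
Let $V$ be an independent $\text{Uniform}(1,2)$ variable. Let $\F_k$ be generated by $V$, all the $E_l$, and $X_1,\dots,X_k$. Both $T_{k+1}$ and $s_{k+1}$ are $\F_k$-measurable. Below, $C$ denotes constants that depend only on $p$.

We will split the outbreak when the remaining follow-up becomes only moderately larger than the noise $s_k$ in the infection times. Before that point, follow-up is unlikely to end. After it, too little time remains for new treatments to have much effect on $K$. Two lemmas make this precise.

\begin{lem}[A central limit theorem for a random index]\label{lem:clt}
Let $L\ge d_0\geq 1$ be a bounded stopping time. For each $d\ge d_0$, let $B_d$ be an event independent of $S_d$, possibly on an enlarged probability space. For smooth $f$ with compact support,
\[
|\E f(Z_L)-\E f(G)|\le C_f\Big(d_0^{-1/2}+\sum_{d\ge d_0}\frac{\Pr(\{L>d\}\,\triangle\,B_d)}{d}\Big),
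\]
where $C_f$ depends only on $f$ and $p$.
\end{lem}

\begin{proof}
Write $\E[f(Z_{d+1})-f(Z_d)\mid\F_d]=\psi_d(Z_d)$. The variable $Z_{d+1}$ is $\sqrt{d/(d+1)}\,Z_d$ plus an independent centered term of variance $1/(d+1)$. Since $xf'(x)$ and $f''(x)$ are bounded, Taylor's theorem gives $|\psi_d|\le C_f/d$. Telescoping gives
\[
\E f(Z_L)=\sum_{d\ge d_0}\Pr(L=d)\,\E f(Z_d)+\sum_{d\ge d_0}\operatorname{Cov}\big(\ind{L>d},\psi_d(Z_d)\big).
\]
The first sum is within $C_fd_0^{-1/2}$ of $\E f(G)$ by the Berry--Esseen theorem. In each covariance we may subtract the indicator of $B_d$ from $\ind{L>d}$ without changing its value. This bounds the second sum.
\end{proof}

We obtain the events $B_d$ by resampling a count. Fix $2\le k<n$, a stopping time $\nu$, and a number $1\le d_*\le k$. Let $\mathcal E\in\F_\nu$ be an event on which $k-\nu\ge d_*$. On $\mathcal E$, let $N$ be the number treated among subjects $\nu+1,\dots,k$. Draw a fresh $\tilde N\sim\text{Binomial}(k-\nu,p)$. Switch $|N-\tilde N|$ of these treatments, chosen uniformly from the appropriate arm, so that the count becomes $\tilde N$. Call the result $\tilde X$, and mark with a tilde any quantity computed from $\tilde X$ and the same $E_l$ and $V$.

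The two allocations can equally be generated by treating the first $N$ and the first $\tilde N$ subjects in one uniformly random ordering of $\nu+1,\dots,k$. Hence, given $\F_\nu$, the pair $(X,\tilde X)$ is exchangeable and $\tilde X$ is independent of $N$.

\begin{lem}[Stability of waiting times]\label{lem:stable}
Let $\gamma\le0$ and $\delta_l=(1-\tilde m_l/m_l)^+$. Let $a_1,\dots,a_{k+1}$ be nonnegative functions of $(X,E,V)$ with sum at most one. Then
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_{l\le k+1}a_l\delta_l\Big]\le Cd_*^{-1/2}\log k.
\]
\end{lem}

\begin{proof}
Only a switch from treated to untreated can increase $R_l$, and such a switch at $j$ adds at most $e^{\xi_j}$. Given $(X,E,V)$, each treated subject among $\nu+1,\dots,k$ is switched with probability
\[
\chi=\E[(1-\tilde N/N)^+\mid X,E,V],
\]
with $\chi=0$ if $N=0$. Since $\delta_l\le\min\{1,(\tilde R_l-R_l)^+/R_l\}$,
\[
\E[\delta_l\mid X,E,V]\le\min(1,\chi\Omega_l),\qquad
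\Omega_l=\sum_{j<l}\min(1,e^{\xi_j}/R_l).
\]
With $d=k-\nu$, Chebyshev's inequality gives, on $\mathcal E$,
\[
\E[\chi\mid\F_\nu]\le\Pr(N<dp/2\mid\F_\nu)+\frac{2\,\E[|N-\tilde N|\mid\F_\nu]}{dp}\le Cd_*^{-1/2}.
\]

To bound $\Omega_l$, sort the subjects $j<l$ by decreasing $\xi_j$ and cut the list into batches of size $b$. Suppose that every complete batch contains an untreated subject. That subject contributes to $R_l$ at least the weight $e^{\xi_j}$ of each member of the next batch. The total weight outside the first batch is then at most $bR_l$, so $\Omega_l\le2b$. Consequently
\[
\Pr\Big(\max_{l\le k+1}\Omega_l>2b\Big)\le(k+1)^2p^b\le1/k
\]
for $b=\lceil C\log k\rceil$. The expectation in the lemma is at most $2b\,\E[\chi\mathbf 1_{\mathcal E}]+1/k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition \ref{prop:si}]
Consider any sequence of clusters and infection orders with $n\ge k_0\to\infty$. Define
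\[
T_k^*=T_k+Vk^{1/20}s_{k+1},\qquad \tau=\min\{k\ge k_0:T_k^*\ge\T\}.
\]
The sequence $T^*_k$ is increasing, and $\tau\le n$ is a stopping time.

\emph{Step 1: $Z_\tau$ is asymptotically standard normal.}
For $k_0\le k<n$, resample with $\nu=0$ and $d_*=k$, and take $B_k=\{\tilde T_k^*<\T\}$. This event is independent of $S_k$. For $k\ge n$, take $B_k=\emptyset$. Write $s=s_{k+1}$. Since $s-\tilde s\le(s^2-\tilde s^2)^+/s\le2\sum_lm_l^2\delta_l/s$,
\[
T_k^*-\tilde T_k^*\le\Delta:=\sum_{l\le k}E_lm_l\delta_l+\frac{4k^{1/20}}{s}\sum_{l\le k+1}m_l^2\delta_l.
\]
The variable $\Delta$ does not involve $V$. Given everything except $V$, the variable $T_k^*$ is uniform on an interval of length $k^{1/20}s$. Using exchangeability, and then integrating out $V$ and the $E_l$, we obtain
\begin{align*}
\Pr(\{\tau>k\}\triangle B_k)&=2\Pr(\tilde T_k^*<\T\le T_k^*)\le2\,\E\frac{\Delta}{k^{1/20}s}\\
&=2k^{9/20}\,\E\sum_{l\le k}\frac{m_l}{s\sqrt k}\,\delta_l+8\,\E\sum_{l\le k+1}\frac{m_l^2}{s^2}\,\delta_l .
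\end{align*}
Both sets of weights sum to at most one, the first by the Cauchy--Schwarz inequality. Lemma \ref{lem:stable} bounds the result by $Ck^{-1/20}\log k$, and Lemma \ref{lem:clt} proves the claim.

\emph{Step 2: the later cases contribute an independent normal variable.}
Put
\[
d_0=\lceil\tau^{9/10}\rceil,\qquad L=\max(K-\tau,d_0),\qquad Z'=\frac{S_{\tau+L}-S_\tau}{\sqrt L}.
\]
For $k_0\le k<n$, let $\mathcal E_k=\{\tau+d_0\le k\}$. On this event $k-\tau\ge d_*:=(k/2)^{9/10}$, and $L>k-\tau$ exactly when $T_{k+1}<\T$. Resample on $\mathcal E_k$ with $\nu=\tau$, and set
\[
\bar\delta=\sum_{l=\tau+1}^{k+1}\frac{E_lm_l}{T_{k+1}-T_\tau}\,\delta_l,
\quad\text{so that}\quad
\tilde T_{k+1}-T_\tau\ge(1-\bar\delta)(T_{k+1}-T_\tau).
\]
Lemma \ref{lem:stable} and Markov's inequality give $\Pr(\mathcal E_k,\ \bar\delta>k^{-1/4})\le Ck^{-1/5}\log k$.

Suppose instead that $\bar\delta\le k^{-1/4}\le1/2$ and $\tilde T_{k+1}<\T\le T_{k+1}$. By the definition of $\tau$,
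\[
T_{k+1}-T_\tau\le2(\T-T_\tau)\le4k^{1/20}s_{k+1}.
\]
It follows that
\begin{equation}\label{eq:window}
0\le T_{k+1}-\T\le\bar\delta\,(T_{k+1}-T_\tau)\le4k^{-1/5}s_{k+1}.
\end{equation}
Given $X$ alone, $T_{k+1}$ is a sum of independent exponentials, so it has a log-concave density with standard deviation $s_{k+1}$. A log-concave density on the line is bounded by the reciprocal of its standard deviation \citep[Lemma 5.5]{lovasz}. Thus \eqref{eq:window} has probability at most $4k^{-1/5}$. By exchangeability,
\[
\Pr\big(\mathcal E_k\cap(\{T_{k+1}<\T\}\triangle\{\tilde T_{k+1}<\T\})\big)\le Ck^{-1/5}\log k.
\]

Now apply Lemma \ref{lem:clt} to $X_{\tau+1},X_{\tau+2},\dots$, conditionally on $\F_\tau$. For $k=\tau+d$, use $B_d=\{\tilde T_{k+1}<\T\}$ if $k<n$, and $B_d=\emptyset$ otherwise. Taking expectations,
\[
\E\big|\E[f(Z')\mid\F_\tau]-\E f(G)\big|\le C_f\Big(k_0^{-9/20}+\sum_{k\ge k_0}k^{-11/10}\log k\Big)\to0.
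\]
Together with Step 1, this shows that $(Z_\tau,Z')$ converges in distribution to $(G,G')$.

\emph{Step 3: combining the two parts.}
If $K=k\ge k_0$ and $\tau>k$, then
\[
E_{k+1}m_{k+1}\ge\T-T_k>k^{1/20}s_{k+1}\ge k^{1/20}m_{k+1}.
\]
Hence $\Pr(k_0\le K<\tau)\le\sum_{k\ge k_0}\exp(-k^{1/20})\to0$. If $\tau\le K<\tau+d_0$, then
\[
Z\le Z_\tau^++\tau^{-1/2}\max_{d\le d_0}|S_{\tau+d}-S_\tau|,
\]
and the last term tends to zero in probability by Kolmogorov's inequality. If $K\ge\tau+d_0$, then
\[
Z=\sqrt{\tau/K}\,Z_\tau+\sqrt{1-\tau/K}\,Z'\le\big\{(Z_\tau^+)^2+((Z')^+)^2\big\}^{1/2}.
\]
Therefore
\[
\limsup\Pr(K\ge k_0,\ Z>z)\le\Pr\big\{(G^+)^2+((G')^+)^2\ge z^2\big\}.
\]
The positive quadrant contributes $\frac14e^{-z^2/2}$ to this probability, and each adjacent quadrant contributes $\frac12\bar\Phi(z)$. The bound holds along every sequence of infection orders, so it also holds after averaging over the order.
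\end{proof}

For the lower bound we build a chain of transmission whose speed measures the number of treated cases. Its speed then determines how many further subjects are infected.

\begin{proof}[Proof of the lower bound in Proposition \ref{prop:si}]
Fix $r$ and a step function $\kappa(w)=1+\sum_ic_i\ind{w<w_i}$, with finitely many terms and all $c_i>0$. For large $k$, let
\[
\T=kp^r,\qquad l_i=\big\lfloor k-w_i\sqrt{v_rk}/p^r\big\rfloor.
\]
The cluster contains chain subjects $l=1,\dots,2k$. For a large parameter $M$, set
\[
\alpha=M,\qquad e^\gamma=M^{1/2-r},\qquad e^{\eta_l}=M^{-l},\qquad e^{\xi_l+\gamma}=M^{l+1}.
\]
For each $i$, add a group of $\lfloor c_ik\rfloor$ subjects with $e^\eta=M^{1/2-l_i}$ and $e^\xi=1$.

First let $M\to\infty$ with $k$ fixed. Write the chain thresholds as $Q_l=E_lM^l$, with $Q_0=0$. With probability tending to one, the chain is infected in order, and group $i$ is infected between chain subjects $l_i-1$ and $l_i$. The time between chain infections $l-1$ and $l$ is
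\[
\frac{Q_l-Q_{l-1}}{M+O(n)+\sum_{j<l}M^{\,j+1+(r-1/2)(1-X_j)}}\ \longrightarrow\ E_l\prod_{j=\max(1,l-r)}^{l-1}X_j .
\]
The limiting infection times have no atom at $\T$, and the number of subjects is fixed. Since $M$ may be chosen after $k$, it suffices to analyze the limiting chain as $k\to\infty$.

For $l>r$, the pairs formed by $X_l$ and the $l$th limiting waiting time are stationary and $r$-dependent. The waiting times have mean $p^r$, variance $2p^r-p^{2r}$, and covariance $p^{r+i}-p^{2r}$ at lags $1\le i<r$. Each has covariance $p^rq$ with each of the $r$ preceding treatments. By the central limit theorem for finitely dependent sequences,
\[
\Big(\frac{T_k-kp^r}{\sqrt{v_rk}},\ Z_k\Big)\ \Longrightarrow\ (G,Z_*),
\]
a standard bivariate normal pair with correlation $\rho_r\in(0,1)$.

Both $T_{l_i}-T_k$ and $T_{l_i-1}-T_k$ equal $-w_i\sqrt{v_rk}+o_P(\sqrt k)$. In the limit, group $i$ is therefore entirely infected if $G<w_i$ and entirely uninfected otherwise. The number of chain cases is $k+o_P(k)$, and by Kolmogorov's inequality their standardized treatment sum is $S_k+o_P(\sqrt k)$. Treatments in the groups are independent of the limiting chain. Hence the limit of $Z$, given $G=w$, is normal with mean $\rho_rw/\sqrt{\kappa(w)}$ and variance $1-\rho_r^2/\kappa(w)$. Equivalently,
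\[
Z\ \Longrightarrow\ G\sin\theta(G)+G'\cos\theta(G),\qquad \sin\theta(w)=\rho_r/\sqrt{\kappa(w)}.
\]

By the choice of $\kappa$, we can make $\sin\theta(w)$ approximate the nondecreasing function $\min(\rho_r,w^+/z)$ uniformly. That choice minimizes $(z-w\sin\theta)/\cos\theta$ over $0\le\theta\le\arcsin\rho_r$. Its rejection region is therefore the union of the half-planes
\[
\{(w,y):w\sin\theta+y\cos\theta>z\},\qquad 0\le\theta\le\arcsin\rho_r.
\]
This union consists of the points beyond radius $z$ in a sector of angle $\arcsin\rho_r$, together with two flanking quadrants of Gaussian measure $\bar\Phi(z)/2$ each. Its measure is $\Psi(z,\rho_r)$. Since $K\to\infty$ in probability, the lower bound follows.

Finally, $p^{r+i}-p^{2r}\le(r-i)q$ in \eqref{eq:rhor}, so $v_r\le1+r^2q$ and
\[
\rho_r^2\ge p^{2r-1}\frac{r^2q}{1+r^2q}.
\]
With $r=\lceil q^{-2/3}\rceil$, the right side tends to one as $p\to1$.
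\end{proof}

\subsection{Numerical illustration}

Table \ref{tab} evaluates the limits at $p=1/2$, where $\rho_2=2/3$. For the homogeneous SIR cluster we take $D\equiv1$ and let $\gamma\to-\infty$. Then $\rho^2\to1/2$, and the limit in Proposition \ref{prop:sir}(a) is the maximum of two independent standard normal variables.

\begin{table}[ht]
\centering
\caption{Limiting type I error of the test for harm under Bernoulli randomization with $p=1/2$. The direct effect is zero in every case.}
\label{tab}
\medskip
\begin{tabular}{llccc}
\toprule
Nominal level & $\bar\Phi(z)$ & 0.050 & 0.025 & 0.005\\
\midrule
SI worst case, lower bound & $\Psi(z,2/3)$ & 0.080 & 0.042 & 0.009\\
SI worst case, upper bound & $\Psi(z,1)$ & 0.115 & 0.062 & 0.014\\
SIR, Proposition \ref{prop:sir}(a) & $1-\Phi(z)^2$ & 0.098 & 0.049 & 0.010\\
SIR, Proposition \ref{prop:sir}(b) & 1 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
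\end{table}

\section{Discussion}

Under the null hypothesis, Bernoulli randomization makes the excess $A-pK$ of treated cases a stopped random walk. Its mean is zero, as \citet{eck} found. The test divides this excess by $\sqrt K$, and the distribution of the ratio depends on how the walk is stopped. In Proposition \ref{prop:sir}(b) the excess is positive with probability tending to one, and rare outbreaks with a large deficit restore the mean.

\citet{eck} expected their conclusions about the direct effect to persist under added features such as recovery. For tests, recovery makes a qualitative difference. An SI outbreak is ended only by the close of follow-up, and this supplies one look at the data. An SIR outbreak can die out at any scale, and so can supply many.

There are three practical consequences. First, if treatment cannot increase infectiousness and there is no reinfection, the usual exact tests of $\beta=0$ against benefit need no correction. Second, in an SI cluster with many cases, raising the critical value for harm from $1.96$ to $2.36$ restores the one-sided level $0.025$. Third, no fixed critical value suffices for all SIR clusters. If treatment might increase infectiousness, for example by masking symptoms, these warnings apply to claims of benefit.

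The inflation we describe concerns a single large cluster. For many independent, identically distributed clusters of bounded size, Wald's identities and the central limit theorem make the pooled $Z$ asymptotically standard normal. Our worst-case examples use extreme heterogeneity, and $\ell_n$ grows very slowly. However, Table \ref{tab} shows that a homogeneous outbreak at its epidemic threshold can already nearly double the error.

Several questions remain. We have not determined $\Size_p(z)$ at a fixed $p$; with equal allocation and nominal level $0.025$, it lies between $0.042$ and $0.062$. Proposition \ref{prop:valid} does not cover tests of a nonzero efficacy margin, and Proposition \ref{prop:all} does not cover tests that use infection times.

\section{Proof of Proposition \ref{prop:sir}}

We use the following consequence of the theorem of \citet{darling}. If $W_k$ is a random walk with independent, identically distributed increments of mean zero, variance one and finite third absolute moment, then
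\begin{equation}\label{eq:de}
\ell_n^{-1}\max_{1\le k\le n}W_k/\sqrt k\ \longrightarrow\ 1\quad\text{in probability}.
\end{equation}
Part (c) follows by applying \eqref{eq:de} to the treatments revealed by Lemma \ref{lem:explore}. For (a) and (b) we express the final size as a first passage time, a familiar approach to near-critical epidemics \citep{martinlof}.

\begin{proof}[Proof of parts (a) and (b)]
\emph{Reduction to the final size.}
Fix $n$ and $\Lambda_0>0$, and put $\alpha=\Lambda_0/\T$. Starting from $J=\emptyset$, repeatedly add to $J$ any subject $j$ with
\[
Q_j<\Lambda_0+\sum_{k\in J}e^{\gamma X_k+\xi_k}D_k.
\]
Call the terminal set $I_\infty$. Then $I\subseteq I_\infty$. The finitely many inequalities used to build $I_\infty$ remain true with $(1-\epsilon)\Lambda_0$ in place of $\Lambda_0$, for some random $\epsilon>0$. Every member of $I_\infty$ is therefore infected by time $(1-\epsilon)\T+\sum_kD_k$. Thus $\Pr(I\ne I_\infty)\to0$ as $\T\to\infty$. For each $n$ we choose $\T$ to make this probability at most $1/n$, and we work with $I_\infty$.

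\emph{The final size as a passage time.}
Give every subject $e^\xi=1/(q+pe^\gamma)$, and list the subjects by increasing threshold. The pairs $(X_l,D_l)$ remain independent and identically distributed, and are independent of the thresholds. Put
\[
U_l=e^{\gamma X_l+\xi},\qquad \Lambda_k=\Lambda_0+\sum_{l\le k}U_lD_l,
\]
so that $\E U_l=1$. The final size $K$ is the first $k$ for which at most $k$ thresholds lie below $\Lambda_k$. Exactly $K$ thresholds lie below $\Lambda_K$.

The cluster will have $n_1\ge n/2$ \emph{ordinary} subjects with $e^\eta=1/n_1$. Let $\Gamma(\lambda)$ count the thresholds below $\lambda$ among the other subjects, and let $k_n=\lfloor n^{1/4}\rfloor$. On $[0,2k_n]$, the ordinary thresholds can be coupled to equal a unit-rate Poisson process $\Pi$, except with probability $O(k_n^2/n)$. Define
\[
\sigma^2=\E U_1^2\,\E D^2,\qquad W_k=\{k-\Pi(\Lambda_k)+\Pi(\Lambda_0)\}/\sigma,
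\]
and define $S_k$ as before. Given $(X_l,D_l)$, the $l$th increment of $\Pi(\Lambda_k)$ is Poisson with mean $U_lD_l$. Hence $(W_k,S_k)$ is a centered random walk whose increments have unit variances, finite third moments, and correlation $\operatorname{sd}(U_1)/\sigma=\rho$. Write
\[
S_k=\rho W_k+\sqrt{1-\rho^2}\,W_k',
\]
where the increments of $W'$ have variance one and are uncorrelated with those of $W$. In both constructions below, $\Lambda_{k_n}\le2k_n$ with probability tending to one. Outside an event of vanishing probability, therefore,
\begin{equation}\label{eq:passage}
K=\min\{k:\ \sigma W_k\ge\Pi(\Lambda_0)+\Gamma(\Lambda_k)\}
\end{equation}
whenever this minimum is at most $k_n$, and the inequality is then an equality at $k=K$.

\emph{Part (a).}
Let all subjects be ordinary and take $\Lambda_0=\log n$. Then $\Gamma=0$ and $\Pi(\Lambda_0)/\Lambda_0\to1$ in probability. Rescale space by $\Lambda_0/\sigma$ and time by its square. By Donsker's theorem, $(W,W')$ converges to a pair of independent standard Brownian motions $(B,B')$. The rescaled $K$ converges jointly to the time $H$ at which $B$ first reaches 1, because this passage time is almost surely a continuous functional at $B$. Thus
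\[
Z\ \Longrightarrow\ \rho H^{-1/2}+\sqrt{1-\rho^2}\,B'_HH^{-1/2}.
\]
By the reflection principle, $H^{-1/2}$ has the law of $|G|$. Also, $B'_HH^{-1/2}$ is standard normal and independent of $H$.

\emph{Part (b).}
Take $\Lambda_0=1$ and $n_1=\lceil n/2\rceil$. Fix $0<\theta<\pi/2$ and put $c=\sigma\ell_n\cos\theta$. Give the remaining subjects the susceptibilities
\[
e^{\eta_j}=\frac{c^2}{\pi j^2},\qquad j=1,\dots,\lfloor n/2\rfloor.
\]
Since $\int_0^\infty(1-e^{-a/x^2})\,dx=\sqrt{\pi a}$, comparing the sum with the integral gives
\[
\E\Gamma(\lambda)=c\sqrt\lambda+O(1+c^2\lambda/n),\qquad \operatorname{Var}\Gamma(\lambda)\le\E\Gamma(\lambda).
\]
For fixed $\epsilon>0$, apply Chebyshev's inequality at the points $\lambda=(1+\epsilon)^i\le4k_n$, $i\ge0$. The probabilities of a relative error above $\epsilon$ sum to $O_\epsilon(1/c)$, which tends to zero. Because $\Gamma$ is monotone, $\Gamma(\lambda)/(c\sqrt\lambda)\to1$ in probability, uniformly on $[1,2k_n]$.

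In particular, with probability tending to one, the minimum in \eqref{eq:passage} is at least $\Gamma(1)\ge c/2$. The strong law gives $\Lambda_k/k\to1$ uniformly over $k\ge c/2$. The boundary for $W_k$ in \eqref{eq:passage} is therefore
\[
\{\cos\theta+o_P(1)\}\,\ell_n\sqrt k,\qquad\text{uniformly for }c/2\le k\le k_n.
\]
By \eqref{eq:de}, the maximum of $W_k/\sqrt k$ is $\{1+o_P(1)\}\ell_n$ over $k\le k_n$, and is $o_P(\ell_n)$ over $k<c/2$. Since $\cos\theta<1$, the boundary is reached by $k_n$ with probability tending to one, and
\[
\frac{W_K}{\ell_n\sqrt K}=\cos\theta+o_P(1).
\]
Now apply \eqref{eq:de} to the two walks $W\cos\theta\pm W'\sin\theta$. This gives
\[
\cos^2\theta+\sin\theta\,\frac{|W_K'|}{\ell_n\sqrt K}\le1+o_P(1),
\]
so $|W'_K|/(\ell_n\sqrt K)\le\sin\theta+o_P(1)$. Hence $|Z/\ell_n-\rho\cos\theta|\le\sin\theta+o_P(1)$. Letting $\theta=\theta_n$ decrease to zero slowly enough, we obtain clusters in which
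\begin{equation}\label{eq:core}
Z/\ell_n\to\rho\quad\text{and}\quad\Lambda_K/K\to1\quad\text{in probability},\qquad \Pr(1\le K\le n^{1/4})\to1.
\end{equation}
This proves (b).
\end{proof}

\section{Proof of Proposition \ref{prop:all}}

In a model from $\mathcal A_n(b)$, subjects are independent, and the risk under treatment $x$ is $\pi_x=1-\exp(-\alpha\T e^{\beta x})$. Any risks $0<\pi_0<\pi_1<1$ arise from some $\alpha$ and some $\beta>0$. As $\pi_1\to0$,
\begin{equation}\label{eq:beta}
\beta=\int_{\pi_0}^{\pi_1}\frac{dy}{-(1-y)\log(1-y)}=\{1+o(1)\}\log(\pi_1/\pi_0).
\end{equation}

\begin{proof}[Proof of part (a)]
We construct a mixture of null models within total variation distance $o(1)$ of a mixture of models in $\mathcal A_n(b_n)$. Choose $L=L_n\to\infty$ with $L\le\ell_n$ and $b_n\sqrt L=o(\ell_n)$.

\emph{The null model.}
Take a core of $\lceil n/2\rceil$ subjects satisfying \eqref{eq:core}. Write $K_c,A_c,Z_c$ for its statistics and $\Lambda=\Lambda_{K_c}$ for its final infection pressure. Add $n_2=\lfloor n/2\rfloor$ subjects with $\xi=-\infty$ and $e^\eta=L/n_2$. As before, choose $\T$ so large that we may work with the final size.

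Given the core, the added subjects are infected independently with probability $1-e^{-L\Lambda/n_2}$, whatever their treatment. Their treated and untreated case counts are within $O(L^2\Lambda^2/n)=o_P(1)$, in total variation, of independent Poisson variables with means $pL\Lambda$ and $qL\Lambda$.

A sum of independent Bernoulli variables with probabilities $p_i$ is within $\sum p_i^2/\sum p_i$ of the Poisson law with the same mean \citep{barbour}. Taking a limit shows that, for an integer $a\ge0$, the law of $a+\text{Poisson}(\lambda)$ is within $a/(a+\lambda)$ of $\text{Poisson}(a+\lambda)$. Here these errors are $O_P(1/L)$. Given the core, the total case counts $(A,K-A)$ are thus within $o_P(1)$ of independent Poisson variables with means
\[
\mu_1=A_c+pL\Lambda,\qquad \mu_0=K_c-A_c+qL\Lambda.
\]

\emph{The matching alternative.}
To each core outcome, associate the model without transmission that has $\pi_1=\mu_1/(np)$ and $\pi_0=\mu_0/(nq)$. Its expected number of cases is $\mu=\mu_0+\mu_1=\{1+o_P(1)\}LK_c$. Moreover,
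\[
\frac{\pi_1}{\pi_0}-1=\frac{A_c-pK_c}{p\mu_0}=\{1+o_P(1)\}\frac{Z_c}{L\sqrt{pqK_c}},
\]
which is $O_P(1/L)$ because $|A_c-pK_c|\le K_c$. By \eqref{eq:core} and \eqref{eq:beta}, the susceptibility effect of this model satisfies
\[
\beta=o_P(1),\qquad \beta\sqrt\mu=\{1+o_P(1)\}\frac{\rho\,\ell_n}{\sqrt{pqL}}.
\]
With probability tending to one, the model therefore belongs to $\mathcal A_n(b_n)$. Its case counts are then within $O(\mu^2/n)=o(1)$ of the same Poisson pair. On the exceptional event, use any fixed member of $\mathcal A_n(b_n)$. Averaging over the core gives a mixture of alternatives under which the law of $(A,K)$ is within $o(1)$ of its null law.

\emph{The remaining data.}
Under the null model, Lemma \ref{lem:explore}(i) implies that, given $(A,K)$, the number of treated non-cases is $\text{Binomial}(n-K,p)$. Under each alternative it is $\text{Binomial}(n-K,p')$, where $|p'-p|\le C\mu/n\le Cn^{-2/3}$. By Pinsker's inequality, these laws differ by at most $C\sqrt n\,|p'-p|=o(1)$. The laws of the whole $2\times2$ table of treatment by infection thus differ by $o(1)$.

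Finally, relabel the subjects of the null cluster uniformly at random. Under both mixtures, $(X,I)$ is then uniformly distributed given the table. The two laws of $(X,I)$ differ by $o(1)$, so the average power of $\varphi_n$ under the mixture of alternatives is at most $u+o(1)$.
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
Suppose $b_n\to\infty$. Uniformly on $\mathcal A_n(b_n)$, we have $\E K\ge b_n^2$ and $K/\E K\to1$ in probability. Given $K$, the count $A$ is binomial with success probability $p\pi_1/(p\pi_1+q\pi_0)$. By \eqref{eq:beta}, for large $n$ this exceeds $p$ by at least a positive multiple of $\beta$. Hence, for some $c_p>0$ and uniformly over the alternatives,
\[
Z\ge c_pb_n-O_P(1).
\]
This proves both power statements, with $C_p=3/c_p$. The error statement in (b) is Proposition \ref{prop:sir}(c).

For the level in (c), choose $z_0$ with $\Psi(z_0,1)<u$. By Proposition \ref{prop:si}, there is a $k_0$ such that $\Pr(K\ge k_0,\ Z>z_0)\le u$ in every SI cluster with $\beta=0$ and $\gamma\le0$. Since $Z\le\sqrt{qK/p}$, the critical value $z=\max(z_0,\sqrt{qk_0/p})$ has level $u$.
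\end{proof}

\end{document}
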